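# When does independence alone tell cause from effect? A dichotomy for smooth invertible linear filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The postulate of Independence of Cause and Mechanism is used to orient deterministic relations between time series, but existing guarantees add assumptions on the input spectrum. We determine when the postulate suffices by itself. Two stationary $n$-channel series are related, without noise or confounding, by an invertible linear filter. The filter is drawn from any known prior on twice continuously differentiable transfer functions, and has the same law under both causal hypotheses. We prove that some rule beats chance, uniformly over all causes, if and only if there is one frequency at which the ratios of the possible transfer matrices generate a non-amenable closed group. In that case the filter must share a fixed positive amount of information with its input or its output. Otherwise there are distributions of causes under which the two directions are arbitrarily hard to distinguish, even from the exact joint spectrum. Every single-channel system is of the second kind. For single-channel ARMA filters with $L$ independent Gaussian coefficients in both numerator and denominator, we also find how much must be assumed about the cause: the threshold for the standard deviation of its log-spectrum is of order $\sqrt L$.

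## 1 Introduction

When two signals determine each other through an invertible mechanism, there is no residual noise whose properties could reveal which one is the cause. The postulate of Independence of Cause and Mechanism (ICM) [5] offers another asymmetry: the mechanism is unrelated to its input, and should therefore be related to its output. This idea underlies information-geometric causal inference [6], the Trace Method [4], and the Spectral Independence Criterion (SIC) of Shajarisales, Janzing, Schölkopf and Besserve [1].

The guarantees for SIC use more than the postulate. The concentration bound in [1, Theorem 1] deteriorates with the ratio between the peak and the mean of the input spectrum. The identifiability theorem in [2, Theorem 3] holds the input spectrum fixed while a filter with independent coefficients grows in length. The criterion also takes white noise as its reference, a choice discussed in [2, 3]. ICM itself says nothing about the shape of the cause. These results therefore leave open whether the direction is found because of independence or because of the additional assumptions.

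In this paper, we answer this question for noiseless invertible filters with $C^2$ transfer functions, with any number of channels and any prior. To isolate the role of independence, we let the cause be arbitrary and give the observed filter the same law under both hypotheses. The answer is a dichotomy (Theorem 1). If the filters generate a non-amenable group at some frequency, that frequency alone beats chance for every cause. If they do so at no frequency, no procedure beats chance uniformly.

The first half follows from Kesten's amenability criterion. The second half is the main contribution. It must defeat rules that see a continuum of frequencies exactly, while the algebraic structure of the filters may change irregularly from one frequency to the next. It rests on a local-to-global principle for matrix-valued functions (Theorem 2), which fails for sufficiently rough filters (Proposition 2).

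For ARMA filters, the dichotomy depends on whether the cross-talk between channels contains a directed cycle. With one channel, an assumption on the cause is unavoidable, and Theorem 3 gives its size for Gaussian coefficients.

## 2 Inference from independence alone

### 2.1 Notations and model description

Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$, and $\langle f\rangle=\int_{\mathbb T}f$. A function is *symmetric* if $f(-\nu)=\overline{f(\nu)}$. Let $G=GL_n(\mathbb C)$, and write $a\cdot x=axa^*$ for its action on Hermitian matrices.

Let $\mathcal S$ be the set of spectral density matrices of real, centered, weakly stationary $n$-channel processes with summable autocovariance that are positive definite at every frequency. Every symmetric positive definite $C^1$ function belongs to $\mathcal S$.

Fix an integer $s\ge2$, and let $\mathcal G$ be the group of symmetric $C^s$ maps $h:\mathbb T\to G$. Its elements are transfer functions of stable filters with stable inverses. As in [1], impulse responses may be two-sided. All ARMA filters without poles or zeros on the unit circle are included.

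If $\mathbf Y$ is obtained by filtering $\mathbf X$ with $h$, then
$$S_{yy}=h\cdot S_{xx},\qquad S_{yx}=hS_{xx}.$$
Thus the triple $(S_{xx},h,S_{yy})$ is equivalent to the joint spectrum. For Gaussian processes it determines the entire joint law.

Function spaces carry the $\sigma$-field generated by evaluations. We write $\mathrm{TV}(U,V)$ for the total variation distance between the laws of $U$ and $V$, and $I(U;V)$ for their mutual information.

### 2.2 Definition of the problem

Let $Q$ be a probability measure on $\mathcal G$. In both of the following hypotheses, $S\in\mathcal S$ is arbitrary and $h\sim Q$ is drawn independently of it.

- $\mathbf X\to\mathbf Y$: we observe $(S,\ h,\ h\cdot S)$.
- $\mathbf Y\to\mathbf X$: we observe $(h^{-1}\cdot S,\ h,\ S)$.

The filter alone then carries no evidence. The hypotheses differ only in which spectrum it is independent of. We call $Q$ *reversible* if $h$ and $h^{-1}$ have the same law. In that case the true mechanism has the same prior whichever series is the cause.

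**Definition 1.** A *rule* is a measurable function $D$ of the triple, with values in $[0,1]$, giving the probability of answering $\mathbf X\to\mathbf Y$. It may depend on $Q$. The *minimax error* is
$$e(Q)=\inf_D\ \sup_{S\in\mathcal S}\ \max\Big\{\mathbb E\big[1-D(S,h,h\cdot S)\big],\ \mathbb E\,D(h^{-1}\cdot S,h,S)\Big\}.$$

A coin toss gives $e(Q)\le\frac12$.

**Definition 2.** The *mechanism group* $\Gamma_\nu$ is the closed subgroup of $G$ generated by all $a^{-1}b$, where $a$ and $b$ range over the support of the law of $h(\nu)$.

A closed group is *amenable* if each of its continuous actions on a compact space preserves a probability measure. Commutative, triangular and compact groups are amenable, as are closed subgroups of amenable groups. The group $SL_2(\mathbb R)$ is not. Lemma 2 describes the amenable subgroups of $G$ explicitly.

Let $\mathcal P$ be the space of positive definite matrices with its $G$-invariant measure. We denote by $r_\nu\le1$ the norm on $L^2(\mathcal P)$ of the operator
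$$P_\nu f(x)=\mathbb E f(h(\nu)\cdot x).$$

### 2.3 Identifiability results

**Theorem 1 (dichotomy).** *Let $Q$ be any prior on $\mathcal G$.*

*(a) If $\Gamma_\nu$ is non-amenable for some $\nu$, then $r_\nu<1$ and*
$$e(Q)\le r_\nu/2<\tfrac12 .$$
*This bound is approached by rules that use only $S_{xx}(\nu)$ and $S_{yy}(\nu)$. Moreover, for every joint law of $(S_{xx},h)$ with $h\sim Q$ and $S_{yy}=h\cdot S_{xx}$,*
$$I(S_{xx};h)+I(S_{yy};h)\ \ge\ 2\log(1/r_\nu).\tag{1}$$

*(b) If $\Gamma_\nu$ is amenable for every $\nu$, then $e(Q)=\frac12$. More precisely, for every $\varepsilon>0$ there are random spectra $S,S'\in\mathcal S$ of class $C^{s-1}$, independent of $h$, such that*
$$\mathrm{TV}\big((S,h,h\cdot S),\ (h^{-1}\cdot S',h,S')\big)<\varepsilon .\tag{2}$$

Inequality (1) plays the role of the forward-backward inequality of [1], with mutual information in place of a particular correlation. Equation (2) gives two generative models with opposite arrows, each satisfying ICM exactly, whose observations are almost identically distributed. Since the processes can be taken Gaussian, (2) also limits every procedure based on recordings of any length.

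Part (b) follows from the next result.

**Theorem 2 (local-to-global principle).** *Let $Q$ be a prior on $\mathcal G$. Suppose that, for each $\nu$, the support of the law of $h(\nu)$ lies in a closed amenable subgroup of $G$. Then for every $\varepsilon>0$ there is a random spectrum $S\in\mathcal S$ of class $C^{s-1}$ with*
$$\int\mathrm{TV}(h\cdot S,\,S)\,Q(dh)<\varepsilon .$$

No regularity in $\nu$ is assumed for the amenable subgroups. All proofs are in the supplementary material.

The two cases separate further when mechanisms are composed.

**Corollary 1 (cascades).** *Let $Q$ be a reversible prior on $\mathcal G$, and let $Q_k$ be the law of a product of $k$ independent filters drawn from $Q$. Either $e(Q_k)$ tends to zero at least exponentially fast, or $e(Q_k)=\frac12$ for all $k$.*

### 2.4 Relation to the Trace Condition and to earlier work

SIC is obtained in [1, Theorem 2] as a limit of the Trace Condition. Nevertheless, the two settings fall on opposite sides of Theorem 1. A constant matrix whose prior has full support in $GL_n(\mathbb R)$, $n\ge2$, belongs to case (a). Scalar convolutions commute and belong to case (b), however long they are. Note that $\Gamma_\nu$ is generated by the mechanisms. It is different from the compact group used to randomize them in [3].

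The role of amenability in minimax theory goes back to Hunt and Stein; see [11]. Part (a) applies the criterion of [7, 8, 9], and (1) is a one-step analogue of Avez's inequality between entropy and spectral radius [10].

For finitely many frequencies, Theorem 2 follows from Reiter's characterization of amenability. That argument does not apply to $\mathcal G$, which is not locally compact. The closest results we know concern paths and loops in a fixed compact group [12, 13]. From that work we borrow the use of Brownian noise in the logarithmic derivative of a path. Here the groups may be non-compact and vary with the frequency.

## 3 Autoregressive moving average filters

### 3.1 Cross-talk between channels

Fix a directed graph on the $n$ channels, without self-loops. Let $h=A^{-1}B$, where
$$A(\nu)=I+\sum_{t=1}^LA_te^{-2\pi i\nu t},\qquad B(\nu)=I+\sum_{t=1}^LB_te^{-2\pi i\nu t}.$$
The real matrices $A_t,B_t$ may have nonzero entries only on the diagonal and on the edges of the graph.

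**Corollary 2.** *Suppose that $A$ and $B$ are almost surely invertible on $\mathbb T$, and that the support of the prior contains a neighborhood of zero in the space of allowed coefficients. Then $e(Q)<\frac12$ if and only if the graph contains a directed cycle.*

This covers Gaussian coefficients conditioned on stability, the kind of prior simulated in [1].

### 3.2 Comparison of one and two channels

For $L\ge2$, the *Gaussian ARMA prior* is the law of
$$h=A^{-1}B,\qquad A(\nu)=\sum_{t=0}^{L-1}A_te^{-2\pi i\nu t},\qquad B(\nu)=\sum_{t=0}^{L-1}B_te^{-2\pi i\nu t},$$
with independent $N(0,1/L)$ entries in all coefficients. It is reversible. Almost surely $h\in\mathcal G$: a zero of $\det A$ or $\det B$ on the circle forces the resultant of that polynomial and its reversal to vanish, which is a nontrivial algebraic condition.

For $n=1$, let $e_L(R)$ be the minimax error for this prior when causes are restricted by $\operatorname{Var}(\log S)\le R^2$. The variance is taken over a uniform frequency.

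**Theorem 3 (threshold for one channel).** *There is an absolute constant $C$ such that, for all $L\ge2$ and $R>0$,*
$$\frac12-C\Big(\frac L{R^2}\Big)^{1/3}\ \le\ e_L(R)\ \le\ C\,\frac{1+R^2}{L}.$$
*The upper bound holds for the rule that selects as the cause the series whose log-spectrum has the smaller variance.*

As $L\to\infty$, the error therefore tends to $0$ if $R/\sqrt L\to0$, and to $\frac12$ if $R/\sqrt L\to\infty$. The rule is a logarithmic version of SIC. It selects the direction with the larger covariance between the log-spectrum of the input and the log-gain of the filter. It needs no bound on the peaks of the input spectrum.

With a second channel, the restriction on the cause disappears.

**Proposition 1.** *For the Gaussian ARMA prior with $n=2$ and odd $L\ge3$, we have $e(Q)\le\frac12(\pi/4)^{L-1}$.*

### 3.3 Sensitivity to smoothness

Definition 1 makes sense for all stable filters with stable inverses. In that generality, Theorem 1(b) is false.

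**Proposition 2.** *Let $n=1$, and let $Q$ be the law of*
$$h(\nu)=\exp\Big(\sum_{k\ge1}\epsilon_kk^{-3/2}e^{-2\pi ik\nu}\Big),$$
*where the $\epsilon_k$ are independent uniform signs. Then $e(Q)=0$, although every $\Gamma_\nu$ is commutative.*

## 4 Conclusion

For noiseless invertible filters with $C^2$ transfer functions, independence alone gives a uniform advantage over chance exactly when the mechanism group is non-amenable at some frequency. In the single-channel setting of SIC, a uniform guarantee must also use knowledge about the cause or an asymmetry of the filter itself. Theorem 3 shows that this knowledge can be very weak for long Gaussian filters.

Our results concern exact spectra and worst-case causes, and the rule in Theorem 1(a) depends on the prior. We have not treated observation noise, nor determined the least smoothness under which Theorem 2 holds.

# Supplementary Material

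Section 5 proves Theorem 1 using Theorem 2, which is proved in Section 6. Matrices carry the Frobenius norm. In Section 6, constants may depend on $n$ and $s$.

## 5 Proof of Theorem 1 and its corollaries

We use **Kesten's criterion** [7, 8, 9]. Let $\mu$ be a symmetric probability measure on a second countable locally compact group $\Gamma$, whose support generates a dense subgroup. Then convolution by $\mu$ has norm $1$ on $L^2(\Gamma)$ if and only if $\Gamma$ is amenable.

**Lemma 1.** *Suppose that measurable functions $\varphi,\psi:\mathcal S\to(0,\infty)$ satisfy, for all $S$,*
$$\mathbb E\,\psi(h\cdot S)\le r\varphi(S),\qquad \mathbb E\,\varphi(h^{-1}\cdot S)\le r\psi(S).$$
*Then $e(Q)\le r/2$, and (1) holds with $r$ in place of $r_\nu$.*

*Proof.* Put $U=\psi(S_{yy})/\varphi(S_{xx})$ and $D=1/(1+U^2)$. Then $1-D\le U/2$ and $D\le1/(2U)$, so both errors are at most $r/2$.

For (1), assume that both informations are finite. As a function of $(S_{xx},h)$, the variable $U$ has mean at most $r$ under the product of the marginals. The variational inequality for relative entropy shows that, under the joint law, $(\log U)^+$ is integrable and
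$$\mathbb E\log U\le I(S_{xx};h)+\log r.$$
The same argument for $1/U$, as a function of $(S_{yy},h)$, gives $-\mathbb E\log U\le I(S_{yy};h)+\log r$. Add the two inequalities. ∎

*Proof of Theorem 1(a).* Write $P=P_\nu$. Then $PP^*f(x)=\mathbb Ef(b^{-1}a\cdot x)$, where $a,b$ are independent copies of $h(\nu)$. The law of $b^{-1}a$ is symmetric, and its support generates a dense subgroup of $\Gamma_\nu$.

Since $\mathcal P=G/U(n)$, the space $L^2(\mathcal P)$ embeds equivariantly in $L^2(G)$. As a representation of the closed subgroup $\Gamma_\nu$, the latter is a multiple of the regular representation. Kesten's criterion gives $r_\nu^2=\|PP^*\|<1$.

Let $d$ be an invariant Riemannian distance on $\mathcal P$. Volumes grow at most exponentially, so $f=e^{-\alpha d(I,\cdot)}$ lies in $L^2$ for large $\alpha$. Fix $r\in(r_\nu,1)$ and set
$$\binom{\varphi}{\psi}=\sum_{k\ge0}r^{-k}\begin{pmatrix}0&P\\P^*&0\end{pmatrix}^k\binom ff .$$
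The $k$th term has $L^2$ norm $O((r_\nu/r)^k)$. Its components have $\alpha$-Lipschitz logarithms, since this property is preserved by isometries and by averaging. Integrating over a unit ball bounds the supremum of such a function by a constant times its $L^2$ norm.

The series therefore converges uniformly, and $P\psi\le r\varphi$ and $P^*\varphi\le r\psi$ hold at every point. Apply Lemma 1 to $S\mapsto\varphi(S(\nu))$ and $S\mapsto\psi(S(\nu))$, and let $r\downarrow r_\nu$. ∎

*Proof of Theorem 1(b).* Fix $h_0$ in the support of $Q$ for the $C^s$ topology. For every $\nu$, the matrix $h_0(\nu)$ lies in the support of the law of $h(\nu)$. Hence the law of $h_0^{-1}h$ satisfies the hypothesis of Theorem 2.

Take the resulting $S$, independent of $h$, and put $S'=h_0\cdot S$. For each fixed $h$,
$$\mathrm{TV}(h\cdot S,S')=\mathrm{TV}(h_0^{-1}h\cdot S,S).$$
The observed triple is determined by its last two entries, so integration over $h$ gives (2). Averaged over these causes, the two errors of any rule sum to at least $1-\varepsilon$. Thus $e(Q)\ge(1-\varepsilon)/2$. ∎

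*Proof of Corollary 1.* In case (a), the operator associated with $Q_k$ is $P_\nu^k$, and the argument above gives $e(Q_k)\le r_\nu^k/2$. In case (b), reversibility implies that $\Gamma_\nu$ contains every product of an even number of elements of the support. The mechanism groups of $Q_k$ are therefore closed subgroups of those of $Q$, and are amenable. ∎

*Proof of Corollary 2.* If the graph is acyclic, all filters are triangular in a common ordering of the channels, and case (b) applies.

Otherwise, the support of $h(0)$ contains $I$ and $I+tE_{ij}$ for every edge $(i,j)$ and all small real $t$, where $E_{ij}$ is a matrix unit. Hence $\Gamma_0$ contains these matrices for all real $t$. For distinct $i,j,k$, the commutator of $I+tE_{ij}$ and $I+E_{jk}$ is $I+tE_{ik}$. Following a cycle produces both $I+tE_{ij}$ and $I+tE_{ji}$ for some pair $i\ne j$. These generate $SL_2(\mathbb R)$, so case (a) applies. ∎

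## 6 Proof of Theorem 2

Let $\mathcal H$ be the support of $Q$ in the separable $C^s$ topology. It has full measure. For each $\nu$, the set $\{h(\nu):h\in\mathcal H\}$ lies in a closed amenable group.

We construct almost invariant random spectra that are positive definite on small sets of frequencies, and then add them up. Addition is allowed because the action $S\mapsto h\cdot S$ is linear.

We use **Reiter's property** [16, Theorem G.3.1]. If $H$ is locally compact and amenable, $H_0\subset H$ is compact and $\varepsilon>0$, there is a random element $f$ of $H$ with $\mathrm{TV}(af,f)<\varepsilon$ for all $a\in H_0$. By truncation, its law can be taken compactly supported.

### 6.1 Amenable matrix groups

Partition the $n$ coordinates into consecutive *blocks*, and each block into consecutive *cells* of equal size. The associated *standard group* $H$ consists of the invertible block upper triangular matrices whose diagonal blocks permute the cells, mapping each cell to its image by a scalar multiple of a unitary matrix.

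There are finitely many standard groups. Each is defined in $G$ by real polynomial equations. Each is amenable, since it has a closed solvable normal subgroup with compact quotient. The next lemma is a form of Moore's classification [14]. We include a proof because we need the list of groups to be finite.

**Lemma 2.** *Every closed amenable subgroup $\Gamma$ of $G$ is conjugate to a subgroup of a standard group.*

*Proof.* Choose a composition series of $\mathbb C^n$. Its quotients will be the blocks, so it suffices to treat one irreducible quotient $V$. Let $\mu$ be an invariant probability measure on its projective space, and let $d$ be the least dimension of a subspace of positive mass.

Distinct $d$-dimensional subspaces have null intersection. Those of maximal mass therefore form a finite nonempty family $W_1,\dots,W_q$, which $\Gamma$ permutes. By irreducibility they span $V$. Let $\Gamma'$ be the normal subgroup of finite index that preserves each $W_j$.

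The restriction of $\mu$ to $W_j$ charges no proper subspace. By Furstenberg's lemma [15, §3.2], the stabilizer of such a measure in the projective linear group is compact. Hence the maps $a|_{W_j}/\chi_j(a)$, $a\in\Gamma'$, form a bounded group, where $\chi_j(a)=|\det(a|_{W_j})|^{1/d}$.

Add together the $W_j$ that have the same character $\chi_j$, obtaining spaces $V_1,\dots,V_p$. On each $V_i$, the action of $\Gamma'$ divided by its character is bounded. The same holds on every subquotient, so different $V_i$ have no composition factor in common. Their sum is therefore direct. The group $\Gamma$ permutes them, transitively by irreducibility.

The stabilizer of $V_1$ contains $\Gamma'$ with finite index. Its action on $V_1$ is thus bounded after normalizing determinants, and preserves an inner product up to scale. Transport this inner product to the other $V_i$ by elements of $\Gamma$. Orthonormal bases of the $V_i$ give the cells. ∎

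**Lemma 3.** *Let $H$ be a standard group with Lie algebra $\mathfrak h$. Let $H_0\subset H$ be compact and $\varepsilon>0$. There is a random $F\in G$ with compactly supported law such that $\mathrm{TV}(aF,F)<\varepsilon$ for all $a\in H_0$ and, almost surely,*
$$\|F^{-1}\xi F\|\le2\|\xi\|\qquad\text{for all }\xi\in\mathfrak h.$$

*Proof.* Take $f\in H$ from Reiter's property. Let $\Lambda$ be the diagonal matrix equal to $\lambda^{-j}$ on the $j$th block, and put $F=f\Lambda$. Then $\mathrm{TV}(aF,F)=\mathrm{TV}(af,f)$.

For $\xi\in\mathfrak h$, the diagonal blocks of $\xi$ preserve every cell. Conjugation by $f$ permutes these pieces and conjugates them by unitary matrices. It therefore preserves the norm of the block diagonal part. Conjugation by $\Lambda$ leaves that part unchanged and multiplies block $(j,k)$ by $\lambda^{j-k}$. Since $f^{-1}\xi f$ is block upper triangular and $f$ ranges over a compact set, a sufficiently large $\lambda$ gives the bound. ∎

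The point of Lemma 3 is that the constant $2$ does not depend on $\varepsilon$.

### 6.2 Smooth coordinates on part of a closed set

**Lemma 4.** *Let $K\subset\mathbb T$ be closed and nonempty. There are an open arc $O$ meeting $K$, a standard group $H$ and a $C^s$ map $g:O\to G$ such that*
$$g(\nu)^{-1}h(\nu)g(\nu)\in H\qquad\text{for all }h\in\mathcal H,\ \nu\in K\cap O.$$

*Proof.* All conjugates of standard groups are defined in $G$ by real polynomials of degree at most some fixed $d$. Let $m(a)$ be the vector of all monomials of degree at most $d$ in the real and imaginary parts of the entries of $a$.

Choose $\nu_*\in K$ maximizing the dimension of
$$\operatorname{span}\{m(h(\nu)):h\in\mathcal H\}.$$
Choose $h_1,\dots,h_q\in\mathcal H$ giving a basis at $\nu_*$. By continuity and maximality, they also give a basis at all nearby $\nu\in K$. At these frequencies, a conjugate of a standard group that contains $h_1(\nu),\dots,h_q(\nu)$ contains $h(\nu)$ for every $h\in\mathcal H$.

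For each standard $H$, the set of $q$-tuples that can be simultaneously conjugated into $H$ is semialgebraic. By semialgebraic choice, a conjugating matrix can be selected as a semialgebraic function of the tuple. By $C^s$ cell decomposition, the set is a finite union of $C^s$ submanifolds on each of which this function is $C^s$. See [17, Chapters 6 and 7] for both results.

By Lemma 2, these finitely many submanifolds, taken over all $H$, cover the tuples $(h_1(\nu),\dots,h_q(\nu))$. Their preimages are countable unions of closed sets. By Baire's theorem, one preimage contains a nonempty relatively open subset of $K$ near $\nu_*$. Near the image of a point of this subset, extend the selection function from the submanifold to a $C^s$ function on an open neighborhood. Composing with the tuple and shrinking the arc gives $g$. ∎

### 6.3 Random paths

Let $W$ be a standard Brownian motion on $[0,3]$ in the real Euclidean space $\mathbb C^{n\times n}$. Let $V$ be its $(s-2)$-fold integral from zero, and solve
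$$\gamma'=\gamma V,\qquad\gamma(0)=I.$$
Then $\gamma$ is a random $C^{s-1}$ path in $G$.

**Lemma 5.** *If $a:[0,3]\to G$ is $C^s$ and equals $I$ near $0$, then the relative entropy of the law of $a\gamma$ with respect to that of $\gamma$ is at most $C\|a^{-1}a'\|_{C^{s-1}}^2$.*

*Proof.* Put $\ell=a^{-1}a'$. Then $(a\gamma)'=a\gamma\,(V+\gamma^{-1}\ell\gamma)$. Since $\ell$ vanishes near zero, $a\gamma$ is obtained by applying the construction above to
$$W+\int_0^\cdot w,\qquad w=(\gamma^{-1}\ell\gamma)^{(s-1)}.$$
The process $w$ is continuous and adapted. For any adapted drift, the law of $W+\int w$ has relative entropy at most $\frac12\mathbb E\int\|w\|^2$ with respect to Wiener measure [18, Proposition 1].

By Gronwall's inequality and the differential equation, the $C^{s-1}$ norms of $\gamma$ and $\gamma^{-1}$ are at most $C\exp(C\sup\|W\|)$. This variable has all moments, so $\mathbb E\int\|w\|^2\le C\|\ell\|^2_{C^{s-1}}$. A measurable map cannot increase relative entropy. ∎

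We now place such paths on short arcs $J_i=[\nu_i-\eta,\nu_i+\eta]$, $1\le i\le N$, with $\eta<1/4$. Fix a smooth $\omega:[0,3]\to[-1,1]$ that vanishes near $0$ and equals $\theta-2$ on $[1,3]$. Set
$$\beta_i(\theta)=\nu_i+\eta\,\omega(\theta).$$
Let $Z_i=F_i\gamma_i$, where the $F_i$ are random elements of $G$, the $\gamma_i$ are copies of $\gamma$, and all are independent.

**Lemma 6.** *Let $T_i:J_i\to G$ be $C^s$, and put $\ell_i=(T_i\circ\beta_i)^{-1}(T_i\circ\beta_i)'$. Then*
$$\mathrm{TV}\Big(\big((T_i\circ\beta_i)Z_i\big)_i,(Z_i)_i\Big)\le C\,\mathbb E\Big(\sum_i\|F_i^{-1}\ell_iF_i\|_{C^{s-1}}^2\Big)^{1/2}+\sum_i\mathrm{TV}\big(T_i(\nu_i)F_i,F_i\big).$$
*Moreover, $\|\ell_i\|_{C^{s-1}}\le C\eta\|T_i^{-1}T_i'\|_{C^{s-1}}$.*

*Proof.* Write $(T_i\circ\beta_i)Z_i=T_i(\nu_i)F_i\,a_i\gamma_i$, where
$$a_i=F_i^{-1}T_i(\nu_i)^{-1}(T_i\circ\beta_i)F_i .$$
This path equals $I$ near $0$, and $a_i^{-1}a_i'=F_i^{-1}\ell_iF_i$.

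Condition on the $F_i$. By Lemma 5, additivity of relative entropy and Pinsker's inequality, removing all the $a_i$ changes the law by at most the first term. Replacing each $T_i(\nu_i)F_i$ by $F_i$ changes it by at most the second. The last claim follows from $\ell_i=\eta\,\omega'\,(T_i^{-1}T_i')\circ\beta_i$. ∎

To turn paths into spectra, fix a smooth $\chi\ge0$ on $\mathbb R$ that is positive exactly on $(-1,1)$. Define
$$\Phi(Z)(\nu)=\sum_i\chi\Big(\frac{\nu-\nu_i}{\eta}\Big)\,(Z_iZ_i^*)\Big(2+\frac{\nu-\nu_i}{\eta}\Big),$$
where the $i$th term is zero outside $J_i$. This function is $C^{s-1}$ and positive semidefinite. It is positive definite on the interior of every $J_i$. Replacing $Z_i$ by $(T_i\circ\beta_i)Z_i$ acts on the $i$th term by $T_i(\nu)$.

### 6.4 Masking sets of frequencies

Let $S$ be a random positive semidefinite $C^{s-1}$ function on $\mathbb T$, not necessarily symmetric. Put
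$$\Delta(S)=\int\mathrm{TV}(h\cdot S,S)\,Q(dh).$$
Call $E\subset\mathbb T$ *maskable* if, for every $\varepsilon>0$, there is such an $S$ with $\Delta(S)<\varepsilon$ that is almost surely positive definite on $E$. Subsets of maskable sets are maskable.

**Lemma 7.** *A countable union of maskable sets is maskable.*

*Proof.* Choose independent $S_j$ for the sets, with $\Delta(S_j)<\varepsilon2^{-j}$, $j\ge1$. By the Borel–Cantelli lemma, there are constants $c_j>0$ with $\sum c_j\|S_j\|_{C^{s-1}}<\infty$ almost surely. The sum $S=\sum c_jS_j$ is positive definite on the union. Since $h\cdot S=\sum c_j\,h\cdot S_j$, we have $\Delta(S)\le\sum\Delta(S_j)<\varepsilon$. ∎

**Lemma 8.** *Every single point $\nu_1$ is maskable.*

*Proof.* By Reiter's property at $\nu_1$ and tightness of the law of $h(\nu_1)$, there is a compactly supported $F_1$ with
$$\int\mathrm{TV}(h(\nu_1)F_1,F_1)\,Q(dh)<\varepsilon/2.$$
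Take $N=1$ and $S=\Phi(Z)$, and apply Lemma 6 with $T_1=h$. For each $h$, the first term of the bound tends to zero with $\eta$. Total variation is bounded by one, so Fatou's lemma gives $\limsup_{\eta\to0}\Delta(S)\le\varepsilon/2$. ∎

**Lemma 9.** *Every nonempty closed set $K\subset\mathbb T$ without isolated points has a nonempty, relatively open, maskable subset.*

*Proof.* Take $O,H,g$ from Lemma 4. Fix compact arcs $J\subset\operatorname{int}J'\subset J'\subset O$ such that the interior of $J$ meets $K$. We show that $K\cap J$ is maskable. Write $T_h=g^{-1}hg$ on $J'$, and fix $\varepsilon>0$.

*Step 1: bounded filters.* Choose $M$ such that the set $\mathcal H_M$ of those $h\in\mathcal H$ with $\|T_h^{\pm1}\|_{C^s(J')}\le M$ has measure at least $1-\varepsilon$.

*Step 2: short arcs.* For small $\eta$, let $\nu_1,\dots,\nu_N$ be a maximal $\eta$-separated subset of $K\cap J$. Then $N\le2/\eta$, and the interiors of the arcs $J_i$ cover $K\cap J$.

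Because $H$ is a closed Lie subgroup, its elements near $I$ have their logarithms in $\mathfrak h$. So if $\eta$ is small enough, depending on $M$, then for $h\in\mathcal H_M$ and $|\nu-\nu_i|<2\eta$ we can write
$$T_h(\nu)=T_h(\nu_i)\exp\xi_i(\nu),$$
with $\|\xi_i\|_{C^s}\le C_M$, $\xi_i(\nu_i)=0$, and $\xi_i(\nu)\in\mathfrak h$ whenever $\nu\in K$.

*Step 3: initial values.* Take independent $F_i$ from Lemma 3, with accuracy $\varepsilon/N$ and $H_0=\{a\in H:\|a^{\pm1}\|\le M\}$. For $h\in\mathcal H_M$,
$$\sum_i\mathrm{TV}(T_h(\nu_i)F_i,F_i)\le\varepsilon.\tag{3}$$

*Step 4: localization near $K$.* Decompose $\xi_i=\xi_i^\parallel+\xi_i^\perp$, with $\xi_i^\parallel\in\mathfrak h$ and $\xi_i^\perp$ orthogonal to $\mathfrak h$. The function $\xi_i^\perp$ vanishes on the part of $K$ in the open arc $|\nu-\nu_i|<2\eta$. This set has no isolated points, so all derivatives up to order $s$ vanish there too. By Taylor's formula,
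$$(\xi_i^\perp)^{(j)}=o(\delta^{s-j}),\qquad0\le j\le s,$$
uniformly on the points of $J_i$ within $3\delta$ of $K$, as $\delta\to0$.

By mollification, choose a smooth $\zeta_\delta\ge0$ that equals $1$ within distance $\delta$ of $K$, vanishes beyond distance $3\delta$, and has $j$th derivative $O(\delta^{-j})$. Then $\zeta_\delta\xi_i^\perp\to0$ in $C^s(J_i)$. Consequently
$$T_i^\delta=T_h(\nu_i)\exp\big(\xi_i^\parallel+\zeta_\delta\xi_i^\perp\big)$$
converges in $C^s(J_i)$ to the $H$-valued function $T_i^0=T_h(\nu_i)\exp\xi_i^\parallel$. It agrees with $T_h$ within distance $\delta$ of $K$.

Let $\ell_i^\delta$ and $\ell_i^0$ be the corresponding functions in Lemma 6. The function $\ell_i^0$ and its derivatives take values in $\mathfrak h$, and $\|\ell_i^0\|_{C^{s-1}}\le C_M\eta$. Lemma 3 therefore gives
$$\|F_i^{-1}\ell_i^\delta F_i\|_{C^{s-1}}\le2C_M\eta+o(1)\qquad(\delta\to0),\tag{4}$$
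uniformly over the compact support of $F_i$.

*Step 5: the spectrum.* Define
$$S_\delta=\zeta_{\delta/3}\;g\,\Phi(Z)\,g^*,$$
extended by zero outside the arcs $J_i$. Its definition does not involve $h$, and it is positive definite on $K\cap J$.

We have $hg=gT_h$, and $T_h=T_i^\delta$ on $J_i$ wherever $\zeta_{\delta/3}\neq0$. Thus $h\cdot S_\delta$ is obtained from $S_\delta$ by replacing each $Z_i$ with $(T_i^\delta\circ\beta_i)Z_i$. By Lemma 6, (3) and (4), every $h\in\mathcal H_M$ satisfies
$$\limsup_{\delta\to0}\mathrm{TV}(h\cdot S_\delta,S_\delta)\le C_M'\sqrt N\,\eta+\varepsilon\le C_M''\sqrt\eta+\varepsilon .$$
Fatou's lemma gives $\limsup_{\delta\to0}\Delta(S_\delta)\le C_M''\sqrt\eta+2\varepsilon$. The constant does not depend on $\eta$. Choosing first $\eta$ and then $\delta$ small gives $\Delta(S_\delta)<3\varepsilon$. ∎

*Proof of Theorem 2.* Let $U$ be the union of all maskable open subsets of $\mathbb T$. Countably many of them cover $U$, so $U$ is maskable by Lemma 7.

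Suppose that $K=\mathbb T\setminus U$ is nonempty. If it has an isolated point, apply Lemma 8. Otherwise apply Lemma 9. In both cases there is an open set $O$ such that $K\cap O$ is nonempty and maskable. Then $O\subset U\cup(K\cap O)$ is maskable, so $O\subset U$, a contradiction.

Hence $\mathbb T$ is maskable. Given a positive definite $S$ with $\Delta(S)<\varepsilon$, replace it by $S(\nu)+\overline{S(-\nu)}$. This operation commutes with the action of every $h\in\mathcal G$, so it does not increase $\Delta$. The result is symmetric, positive definite and $C^{s-1}$, and therefore belongs to $\mathcal S$. ∎

## 7 Proof of Theorem 3

In this section all constants are absolute. Put
$$v=\log|h|^2=\log|B|^2-\log|A|^2=\sum_{k\ge0}c_ke_k,$$
where $e_0=1$ and $e_k(\nu)=\sqrt2\cos2\pi k\nu$.

**Lemma 10.**

*(i) $\mathbb Ev(\nu)=0$, $\mathbb Ev(\nu)^2\ge c>0$ and $\mathbb Ev(\nu)^4\le C$ for all $\nu$.*

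*(ii) For every real $w\in L^2(\mathbb T)$, the random variables $\langle wv\rangle$ and $\langle wv^2\rangle$ have variance at most $C\langle w^2\rangle/L$.*

*(iii) $\sum_k(1+k/L)^{11/10}\,\mathbb Ec_k^2\le C$.*

*Proof.* Let $\kappa(\theta)=L^{-1}\sum_{t=0}^{L-1}e^{-2\pi i\theta t}$, and let $\|\theta\|$ be the distance to $\mathbb Z$. The usual estimates for this kernel are
$$\langle|\kappa|^2\rangle=1/L,\qquad1-|\kappa(\theta)|\ge c\min(1,L^2\|\theta\|^2).$$
We have $\mathbb EB(\nu)\overline{B(\nu')}=\kappa(\nu-\nu')$ and $\mathbb EB(\nu)B(\nu')=\kappa(\nu+\nu')$. So $|B(\nu)|^2$ has the law of
$$\lambda_+N_1^2+\lambda_-N_2^2,\qquad\lambda_\pm=\tfrac12(1\pm|\kappa(2\nu)|),$$
with independent standard normal variables $N_1,N_2$.

(i) This variable lies between $N_1^2/2$ and $N_1^2+N_2^2$, so its logarithm has bounded moments. The variance of the logarithm is positive and continuous in $\lambda_-\in[0,\frac12]$. Now use that $A$ and $B$ are independent and identically distributed.

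(ii) The set $E=\{\nu:\|2\nu\|<1/(2L)\}$ has measure $1/L$. By (i), its contribution to either standard deviation is at most $C\int_E|w|\le C\langle w^2\rangle^{1/2}L^{-1/2}$.

Outside $E$ we have $\lambda_-\ge c$. The largest canonical correlation between the Gaussian vectors $(A,B)(\nu)$ and $(A,B)(\nu')$ is then at most $C(|\kappa(\nu-\nu')|+|\kappa(\nu+\nu')|)$. Both $v$ and $v^2$ are even functions of these vectors, so they have no Hermite component of degree one. By the Hermite expansion [19], their correlations are bounded by the square of the canonical correlation. Their covariances are thus bounded by
$$C\big(|\kappa(\nu-\nu')|^2+|\kappa(\nu+\nu')|^2\big).$$
This kernel has integral $O(1/L)$ in either variable, and Schur's test proves (ii).

(iii) The arithmetic-geometric mean inequality gives
$$\mathbb E|B(\nu)|^{-7/4}\le\mathbb E\big(2\sqrt{\lambda_+\lambda_-}\,|N_1N_2|\big)^{-7/8}\le C\max\big(1,(L\|2\nu\|)^{-7/8}\big),$$
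whose integral over $\nu$ is bounded. The Gaussian variable $B'(\nu)$ has second moment at most $(2\pi L)^2$. Hölder's inequality with exponents $7$ and $7/6$ gives $\mathbb E\langle|B'/B|^{3/2}\rangle\le CL^{3/2}$, and the same holds for $A$.

Put $v_t=v(\cdot+t)-v$ for $t>0$. It follows that $\mathbb E\langle|v_t|^{3/2}\rangle\le C(Lt)^{3/2}$, while $\mathbb E\langle v_t^4\rangle\le C$ by (i). Since $2=\frac45\cdot\frac32+\frac15\cdot4$, Hölder's inequality gives
$$\sum_k4\sin^2(\pi kt)\,\mathbb Ec_k^2=\mathbb E\langle v_t^2\rangle\le C(Lt)^{6/5}.$$
Averaging over $0\le t\le1/M$ yields $\sum_{k\ge M}\mathbb Ec_k^2\le C(L/M)^{6/5}$. Sum over the dyadic ranges $2^jL\le k<2^{j+1}L$, and use (i) for $k<L$. ∎

*Proof of the upper bound.* Let $u=\log S-\langle\log S\rangle$, so that $\langle u^2\rangle\le R^2$. Under $\mathbf X\to\mathbf Y$, the rule is correct if
$$\langle v^2\rangle-\langle v\rangle^2+2\langle uv\rangle>0 .$$
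By Lemma 10, the first term has mean at least $c$ and variance at most $C/L$. Also $\mathbb E\langle v\rangle^2\le C/L$ and $\mathbb E\langle uv\rangle^2\le CR^2/L$. Chebyshev's inequality bounds the error by $C(1+R^2)/L$. Reversibility gives the same bound in the other direction. ∎

*Proof of the lower bound.* We use a Gaussian prior on coefficients, as is customary in minimax testing [20]. Let $S=e^u$, where $u=\sum\tau_kN_ke_k$ with independent standard normal $N_k$. For parameters $\sigma$ and $k_0$, take
$$\tau_k^2=\frac{\sigma^2}L\Big(1+\frac kL\Big)^{-11/10}\quad(1\le k\le k_0),\qquad\tau_k=k^{-2}\quad(k>k_0).$$
The coefficients of $u$ are almost surely summable, so $S\in\mathcal S$. For fixed $v$, Pinsker's inequality gives
$$\mathrm{TV}(u+v,u)\le\min\Big\{1,\Big(\sum_kc_k^2/\tau_k^2\Big)^{1/2}\Big\}.$$

Almost surely $v$ is analytic, so $\sum_{k>k_0}k^4c_k^2\to0$ as $k_0\to\infty$. By bounded convergence, large $\tau_0$ and $k_0$ make the contributions of $k=0$ and $k>k_0$ to the expected bound arbitrarily small. Lemma 10(iii) then gives
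$$\mathbb E\,\mathrm{TV}(u+v,u)\le C\sqrt L/\sigma.$$
For large $k_0$ we also have $\sum_{k\ge1}\tau_k^2\le11\sigma^2$. By Markov's inequality, $S$ violates the constraint with probability at most $11\sigma^2/R^2$.

Use this distribution of causes under both hypotheses. As in the proof of Theorem 1(b),
$$e_L(R)\ge\tfrac12-C\sqrt L/\sigma-11\sigma^2/R^2 .$$
The choice $\sigma^3=R^2\sqrt L$ completes the proof. ∎

## 8 Proof of Propositions 1 and 2

*Proof of Proposition 1.* We use Harish-Chandra's spherical function. For $x=gg^*$, let
$$\Xi(x)=\mathbb E_z\frac{|\det g|}{\|gz\|^2},$$
with $z$ uniform on the unit sphere of $\mathbb C^2$. It depends only on the singular values of $g$, and is unchanged when $g$ is multiplied by a scalar.

Let $b$ be a $2\times2$ matrix of independent standard complex Gaussian entries, and let $w$ be a unit vector. By Gram–Schmidt, $|\det b|/\|bw\|^2$ has the law of $\sqrt{U_1/U_2}$, where $U_1,U_2$ are independent gamma variables of shapes $1$ and $2$. Its mean is $\pi/4$. Hence $\mathbb E\,\Xi(b\cdot x)=\frac\pi4\Xi(x)$. The same holds for $b^{-1}$, because it is a scalar multiple of the adjugate of $b$, which has the law of $b$.

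For $1\le j\le(L-1)/2$, the matrices $A(j/L)$ and $B(j/L)$ are independent copies of $b$. Lemma 1 therefore applies with
$$\varphi(S)=\psi(S)=\prod_j\Xi(S(j/L)),\qquad r=(\pi/4)^{L-1}.\qquad∎$$

*Proof of Proposition 2.* Both $h$ and $h^{-1}$ have summable Fourier coefficients, and the prior is reversible. Let $x_k$ and $y_k$ be the Fourier coefficients of $\log S_{xx}$ and $\log S_{yy}$. They are real, and summable by the Wiener–Lévy theorem. Consider the partial sums of
$$\sum_{k\ge1}\Big(\sqrt{1+k^2y_k^2}-\sqrt{1+k^2x_k^2}\Big).$$

Under $\mathbf X\to\mathbf Y$ we have $ky_k=kx_k+\epsilon_kk^{-1/2}$. The terms are independent, and the $k$th has variance at most $1/k$. By convexity its mean is nonnegative, and it is at least $c/k$ when $|x_k|\le1/k$. Over the remaining indices, $\sum1/k\le\sum|x_k|<\infty$.

The $N$th partial sum therefore has mean at least $c\log N-O(1)$. Since $\sum_{k\ge2}1/(k\log^2k)<\infty$, Kolmogorov's strong law shows that its deviation from the mean is almost surely $o(\log N)$. So the partial sums tend to $+\infty$ almost surely, for every cause. By reversibility they tend to $-\infty$ under $\mathbf Y\to\mathbf X$. Answering $\mathbf X\to\mathbf Y$ exactly when they tend to $+\infty$ gives zero error. ∎
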